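\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exmp}[theorem]{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Inverse games with unknown constraints]{Inverse Linear-Quadratic Games with Unknown Constraints:\\ Convex Training and a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Existing convex formulations of inverse games take the feasible sets as known. We study strongly monotone linear-quadratic games with feasible set $\{u: Gu\le Hs\}$, where $s\in\R^p$ is an observed signal and both the costs and $H$ are unknown. Fitting these parameters is NP-hard, but we show that training becomes convex once each constraint is replaced by a linear matrix inequality. The size of this lift is governed by the largest cocircuit size $c$ of $G$. For any number of agents, $c=2$ for box constraints, and $c\le 2k+2$ if $k$ shared constraints are added. For known $G$ and exact i.i.d.\ equilibria with linearly independent active constraints, one semidefinite program yields a game that predicts new equilibria exactly with high probability. For bounded, arbitrarily dependent signals and action noise with known moments, an online version has mean squared error $O(T^{-1/6})$ over $T$ rounds, plus a term proportional to the fraction of nearly degenerate equilibria. For fixed $c$, its constants and running time are polynomial in the dimensions and the conditioning. At a slower rate it also covers unknown $G$, if each agent has boundedly many variables and constraints, all of them local. Finally, under the conjectured hardness of noisy sparse parities, prediction from noisy data takes time $p^{\Omega(c)}$ for every $G$ with $c$ above an absolute constant, so our exponent is optimal up to a constant factor.
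\end{abstract}

\maketitle

\section{Introduction}

Many engineered systems are run by several self-interested agents whose joint behavior is modeled as a Nash equilibrium. An operator who wants to anticipate this behavior rarely knows the game. Inverse game theory therefore learns a game from past pairs of signals and equilibria, and predicts by solving the learned game. A game has two ingredients, however: what the agents prefer and what they are able to do. The convex training programs of the field learn the first and require the second as an input. This leads to a basic question: can objectives and feasible sets be learned together, by convex optimization and with out-of-sample guarantees?

To see the difficulty, consider electric vehicles that charge at a common feeder. Each vehicle has private minimum and maximum charging rates, which vary with temperature and time of day. The capacity left on the feeder varies with the background load. When a vehicle charges slowly, the data do not say whether its owner finds the price too high, its battery is at a limit, or the feeder is congested. These explanations predict different responses to a new signal, and choosing one for every agent and every sample is a combinatorial problem.

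When the feasible sets are known, the equilibrium conditions are convex in the cost parameters. This fact underlies inverse optimization \cite{KWB,MSHK,Fatemi} and inverse games \cite{BGP,Feik}. Our starting point is the work of Mallick, Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{MRMG}, who learn strongly monotone games by convex programming and bound the prediction error for i.i.d.\ data. They leave open both the joint inference of objectives and feasible sets and finite-sample guarantees for dynamically correlated data. The closest results on unknown constraints give up either tractability or the unknown objective. Aswani, Shen and Siddiq \cite{ASS} obtain a consistent estimator from noisy data, but their formulation is NP-hard and their general method enumerates the parameters. Ren, Mohajerin Esfahani and Georghiou \cite{Ren} learn feasible regions for a known linear objective, and obtain a convex program when the region is a scaled translate of a known set. For games, unknown constraints have been handled by local methods for non-convex programs \cite{Liu,BT}. To our knowledge, no earlier method learns both ingredients in polynomial time from noisy equilibria with arbitrary signals, even for signal-dependent box constraints.

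We consider strongly monotone linear-quadratic games with feasible set $\{u:Gu\le Hs\}$, where the signal $s\in\R^p$ is observed exactly, and the costs and $H$ are unknown. The complexity of prediction turns out to be governed by one combinatorial number, the largest cocircuit size $c$ of $G$ (Definition~\ref{def:c}). In the charging example $c\le4$, however many vehicles there are. Our contributions are the following.
\begin{enumerate}
\item \textbf{Tractable convex formulation.} We replace each unknown constraint by a linear matrix inequality (LMI) in which complementarity is a linear condition. For known $G$, this gives a semidefinite program, of polynomial size for fixed $c$, that fits any set of exact equilibria with linearly independent active constraints. Every feasible point of the program is itself a strongly monotone game (Proposition~\ref{prop:exact}).
\item \textbf{Probabilistic guarantees.}
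\begin{enumerate}
\item \textit{Exact data.} For such equilibria drawn i.i.d., the learned game predicts exactly with high probability (Theorem~\ref{thm:exact}).
\item \textit{Noisy and dependent data.} For bounded, arbitrarily dependent signals and action noise with known moments, an online method has mean squared error $O(T^{-1/6})$, plus a term proportional to the fraction of nearly degenerate equilibria. For fixed $c$ it is polynomial in the dimensions and the conditioning. At a slower rate it covers unknown block-diagonal $G$ with blocks of bounded size (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).
\end{enumerate}
\item \textbf{Matching lower bound.} Under the conjectured hardness of noisy sparse parities, prediction from noisy data takes time $p^{\Omega(c)}$ for \emph{every} matrix $G$ with $c$ above an absolute constant. Our method takes time $p^{O(c)}$ on the same instances (Theorem~\ref{thm:lower}).
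\end{enumerate}

Several tools are borrowed. Multiplying linear forms to eliminate an unknown assignment is the idea of generalized principal component analysis \cite{VMS}. Our LMIs are modeled on localizing matrices, whose generalized eigenvalues were used in \cite{Lasserre} to estimate the support of a measure. Eigenvalues of matrix pencils serve as regression models, with non-convex training, in \cite{OC}. The online method uses residual updates as in \cite{KKKS,Barmann}, unbiased estimates of polynomials from noisy inputs as in \cite{CSS}, and the log-determinant criterion of optimal design \cite{KW}.

\subsection*{Notation}
We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The space of symmetric matrices of order $D$ is $\mathbb S^D$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\col$, $\otimes$ and $\supp$ denote stacking, the Kronecker product and the set of nonzero coordinates. A solution of $\mathrm{VI}(F,\mathcal U)$ is a point $u\in\mathcal U$ with $\langle F(u),v-u\rangle\ge0$ for all $v\in\mathcal U$. The constants hidden in exponents $O(c)$ and $\Omega(c)$ are absolute.

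\section{Problem Description}

The signal $s\in\R^p$ may be any vector of known features, and its first coordinate equals $1$. Agent $i\in[N]$ chooses $u^i\in\R^{n_i}$. We put $u=\col(u^1,\dots,u^N)\in\R^n$ and $z=\col(s,u)\in\R^q$, where $q=p+n$. The forward game is
\begin{equation}\label{eq:game}
\forall i\in[N]:\quad
\begin{cases}
\min\limits_{u^i}& \frac12 (u^i)^\top M_{ii}u^i+(u^i)^\top\big(\sum_{j\ne i}M_{ij}u^j+W_is\big)\\
\ \text{s.t.}& u\in\mathcal U(s):=\{v\in\R^n: Gv\le Hs\}.
\end{cases}
\end{equation}
Its pseudogradient is $F(s,u)=Ws+Mu=:\Theta^\star z$. Let $g_j^\top$ and $h_j^\top$, $j\in[m]$, be the rows of $G$ and $H$, scaled so that $\|g_j\|=1$. The slack of constraint $j$ is $\sigma_j(z):=b_j^\top z$, where $b_j:=\col(h_j,-g_j)$. The following assumption is in force throughout.

\begin{assum}[Forward game]\label{ass:game}
The set $\mathcal U(s)$ is non-empty for every signal that occurs. For a known $\mu>0$, the matrix $\Theta^\star$ belongs to
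\[
\Omega:=\big\{[\,W\ M\,]:\ M+M^\top\succeq2\mu I,\ \ M_{ii}=M_{ii}^\top\ \ \forall i\in[N]\big\}.
\]
\end{assum}

\begin{defn}[Equilibrium pairs]
We call $z=\col(s,u)$ an \emph{equilibrium pair} if $u$ is the unique solution of $\mathrm{VI}(F(s,\cdot),\mathcal U(s))$. Equivalently, there is a multiplier $\lambda\in\R^m$ with
\begin{equation}\label{eq:kkt}
\Theta^\star z+G^\top\lambda=0,\qquad \lambda_j\ge0,\quad \sigma_j(z)\ge0,\quad \lambda_j\sigma_j(z)=0\quad\forall j\in[m].
\end{equation}
For $r\in(0,1]$, the pair is \emph{$r$-regular} if the rows $g_j$ with $\sigma_j(z)<r$ are linearly independent. It is \emph{regular} if this holds for some $r$.
\end{defn}

If all constraints are local, $u$ is the Nash equilibrium of \eqref{eq:game}. With shared constraints it is the variational equilibrium. Regularity is the usual linear independence constraint qualification. For a box whose sides have length at least $2r$, every equilibrium pair is $r$-regular.

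The observer knows neither $\Theta^\star$ nor $H$, and sees neither multipliers nor active sets. As in \cite{MRMG}, the goal is to predict equilibria, and the parameters need not be identifiable. The direct approach fails already in the smallest case.

\begin{prop}[Hardness of parameter fitting]\label{prop:np}
Let $n=m=1$ and $G=1$. It is NP-hard to decide whether given rational points are equilibrium pairs for some $\Theta^\star\in\Omega$ and some $H$.
\end{prop}

The proof is in Appendix~\ref{app:np}. We will search a larger class of games instead, whose size depends on the following quantity.

\begin{defn}[Cocircuits]\label{def:c}
A \emph{cocircuit} of $G$ is an inclusion-minimal non-empty set of the form $\supp(Gd)$, $d\in\R^n$. Let $c(G)$ be the largest size of a cocircuit. For a cocircuit $S$ and $j\in S$, let $d_{S,j}$ be the vector in the row space of $G$ with $\supp(Gd_{S,j})=S$ and $g_j^\top d_{S,j}=1$, which is unique by minimality. The condition number of $G$ is $\chi(G):=\max_{S,j}\|d_{S,j}\|$.
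\end{defn}

Geometrically, $c(G)$ bounds the number of slacks that change along an edge of $\mathcal U(s)$.

\begin{exmp}[Small cocircuits]\label{ex:c}
If $G$ is block diagonal, every cocircuit lies in one block, so $c(G)$ is at most the number of rows of the largest block. In particular $c(G)=2$ for boxes. Now add $k$ arbitrary shared constraints to a box. The vector $d_{S,j}$ is determined up to scale by the rows orthogonal to it. If $k'$ shared rows are among them, it has at most $k'+1$ nonzero coordinates. Hence $|S|\le2(k'+1)+k-k'\le2k+2$.
\end{exmp}

Section~\ref{sec:exact} develops the convex formulation for exact data. Section~\ref{sec:noisy} treats noise, dependence and unknown $G$, and Section~\ref{sec:lower} proves the lower bound.

\section{Inverse Formulation for Exact Data}\label{sec:exact}

From now on, $c\ge c(G)$ is an integer known to the observer, and
\[
\rho=\rho(z):=z^{\otimes c}\in\R^D,\qquad D:=q^c .
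\]

\subsection{Witnesses of active constraints}
The multipliers are piecewise linear functions of $z$ with unknown pieces. The next lemma replaces each of them by a single polynomial.

\begin{lem}[Witness matrices]\label{lem:witness}
There are positive semidefinite $Q_1,\dots,Q_m\in\mathbb S^D$, depending only on the game, with the following properties for all $j\in[m]$.
\begin{enumerate}
\item Every equilibrium pair satisfies $\sigma_j(z)\,\rho^\top Q_j\rho=0$.
\item Every $r$-regular pair satisfies $\rho^\top Q_j\rho\ge r^{2c}\lambda_j^2$ and $\lambda_j\le\chi(G)\|\Theta^\star z\|$.
\item If $m$, $\chi(G)$, $\|\Theta^\star\|$ and all $\|b_i\|$ are at most $R$, then $\Tr Q_j\le R^{3c+1}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:witness}. By part (i), the matrix $\sigma_j(z)Q_j$ is positive semidefinite at every equilibrium pair, and its quadratic form vanishes at the \emph{known} vector $\rho(z)$. Both conditions are convex in the coefficients of the linear map $z\mapsto\sigma_j(z)Q_j$. We learn these coefficients and drop the requirement that they factor.

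\subsection{Tractable formulation}
In this section $G$ is known. A hypothesis $\theta$ consists of $\Theta\in\Omega$ and, for each $j\in[m]$, matrices $A_j,B_{j,1},\dots,B_{j,p}\in\mathbb S^D$ with $A_j\succeq0$. It defines the game with pseudogradient $\Theta z$ and feasible set
\[
\mathcal U_\theta(s):=\{v:\Sigma_j(s,v)\succeq0\ \ \forall j\in[m]\},\qquad
\Sigma_j(s,v):=\sum_{i=1}^p s_iB_{j,i}-(g_j^\top v)A_j .
\]
This set is again a polyhedron with constraint matrix $G$. Its $j$th right-hand side is the concave function $\sup\{y:\sum_is_iB_{j,i}\succeq yA_j\}$ of the signal, with values in $[-\infty,\infty]$. Once these $m$ numbers are computed, prediction is a forward problem of the same type as \eqref{eq:game}.

For $z=\col(s,u)$, let $\mathcal Z(z)$ be the set of hypotheses for which some $\lambda\in\R^m$ satisfies
\begin{equation}\label{eq:lift}
\Theta z+G^\top\lambda=0,\qquad 0\le\lambda_j\le\rho^\top A_j\rho,\quad \Sigma_j(z)\succeq0,\quad \rho^\top\Sigma_j(z)\rho=0\quad\forall j\in[m].
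\end{equation}
These conditions are jointly convex in $(\theta,\lambda)$, and they bound $\lambda$ in terms of $\theta$. Hence $\mathcal Z(z)$ is closed and convex. Given data $z_1,\dots,z_T$, we solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min_\theta\ \|\theta\|\qquad\text{s.t.}\quad\theta\in\mathcal Z(z_t)\quad\forall t\in[T].
\end{equation}
The dimension of $\theta$ is $d_\theta\le nq+m(p+1)q^{2c}$.

\begin{prop}[Exactness of the lift]\label{prop:exact}
If $\theta\in\mathcal Z(\col(s,u))$, then $u$ is the unique equilibrium of the game $\theta$ at the signal $s$. If $z_1,\dots,z_T$ are regular equilibrium pairs of \eqref{eq:game}, then \eqref{eq:sdp} is feasible.
\end{prop}

The proof is in Appendix~\ref{app:exact}. There is no conflict with Proposition~\ref{prop:np}, because the learned right-hand sides need not be affine in $s$.

\subsection{Probabilistic performance guarantees}

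\begin{theorem}[Exact out-of-sample prediction]\label{thm:exact}
Let $G$ be known. Let $z_1,\dots,z_T$, with $T\ge d_\theta$, be i.i.d.\ equilibrium pairs that are regular almost surely, and let $\hat\theta$ solve \eqref{eq:sdp}. For every $\alpha\in(0,1)$, with probability at least $1-\binom{T}{d_\theta}(1-\alpha)^{T-d_\theta}$ over the data, a fresh pair $\col(s,u)$ satisfies
\[
\mathbb P\big[\,u\text{ is the unique equilibrium of the game }\hat\theta\text{ at }s\,\big]\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
We use the compression argument of the scenario approach \cite{CC}. By Proposition~\ref{prop:exact}, almost surely \eqref{eq:sdp} is feasible, so it has a unique solution for every subset of the data. The convex sets $\mathcal Z(z_t)$ and the open ball $\{\|\theta\|<\|\hat\theta\|\}$ have no common point. By Helly's theorem, the same holds for at most $d_\theta+1$ of these sets, and the ball must be one of them. Thus $\hat\theta$ is also the solution for some $d_\theta$ of the samples.

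Fix a set of $d_\theta$ indices and condition on these samples. If their solution $\theta'$ has $\mathbb P[\theta'\notin\mathcal Z(z)]>\alpha$ for a fresh $z$, then it satisfies the other $T-d_\theta$ constraints with probability at most $(1-\alpha)^{T-d_\theta}$. A union bound over the index sets gives $\mathbb P[\hat\theta\in\mathcal Z(z)]\ge1-\alpha$ with the stated confidence. The first part of Proposition~\ref{prop:exact} finishes the proof.
\end{proof}

Confidence $1-\beta$ therefore needs $T=O\big(\alpha^{-1}(d_\theta\log(2/\alpha)+\log(1/\beta))\big)$ samples. No norm bound, margin or excitation condition is involved.

\begin{rem}[Non-quadratic games]
Let $F=\Theta^\star\psi(z)$ for a known continuous feature vector $\psi$, and let $\Omega$ be any closed convex set of parameters with strongly monotone pseudogradients that contains $\Theta^\star$. Put $\rho=\psi(z)\otimes z^{\otimes(c-1)}$ and replace $\Theta z$ by $\Theta\psi(z)$. Then Proposition~\ref{prop:exact} and Theorem~\ref{thm:exact} hold with the same proofs.
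\end{rem}

\section{Inverse Formulation for Noisy and Dependent Data}\label{sec:noisy}

Noisy measurements satisfy neither feasibility nor complementarity, so \eqref{eq:lift} cannot be imposed sample by sample. We now work in a sequential model. In round $t\in[T]$ the observer sees $s_t$, predicts $\hat u_t$, and then measures $\tilde u_t=u_t+\xi_t$, where $z_t=\col(s_t,u_t)$ is an equilibrium pair. Define
\[
\mathbf e_T:=\frac1T\sum_{t=1}^T\E\|\hat u_t-u_t\|^2,\qquad
\pi_T(r):=\frac1T\sum_{t=1}^T\mathbb P[z_t\text{ is not $r$-regular}].
\]
The error $\mathbf e_T$ is measured against the noise-free equilibria, which the observer never sees.

\begin{assum}[Sequential data]\label{ass:data}
The observer knows a number $R$ and a box $\mathcal X\subset\R^n$ such that the following hold.
\begin{enumerate}
\item \emph{Signals and noise.} The signal $s_t$ may depend arbitrarily on the past. The noise $\xi_t$ is independent of $s_t$ and of the past. Its moments up to order $2c+2$ are known, and $\E\|\xi_t\|^{4c+4}\le R^{4c+4}$.
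\item \emph{Bounds.} For all $t$, we have $u_t\in\mathcal X$ and $\|\col(s_t,v)\|\le R$ for every $v\in\mathcal X$. The numbers $q$, $m$, $c$, $1/\mu$, $\chi(G)$, $\|\Theta^\star\|$ and all $\|b_j\|$ are at most $R$.
\end{enumerate}
\end{assum}

The method does not use $G$ itself. For $\varepsilon\in(0,1]$, it uses an \emph{$\varepsilon$-dictionary}: a list of vectors $\gamma_1,\dots,\gamma_K$ in the unit ball of $\R^n$ such that every row $g_j$ satisfies $\|g_j-\gamma_{k(j)}\|_\infty\le\varepsilon$ for some $k(j)\in[K]$. The map $j\mapsto k(j)$ is unknown. Let $\Gamma$ be the matrix with rows $\gamma_k^\top$.

\subsection{Proposed formulation}
Set
\[
\delta:=\varepsilon/K,\qquad \eta:=\delta^2/\sqrt T,\qquad \Delta:=\{\nu\in\R^K:\nu\ge0,\ \|\nu\|_1\le R^4\}.
\]
For $k\in[K]$, let $\mathcal K_k$ be the closed convex set of matrices
\[
X=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}\succeq0,\qquad B=[\,B_1\ \cdots\ B_q\,],\qquad A,B_1,\dots,B_q\in\mathbb S^D,\quad C\in\mathbb S^{qD},
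\]
that satisfy
\begin{equation}\label{eq:K}
A\succeq\delta^2I,\qquad -\varepsilon A\preceq B_{p+i}+(\gamma_k)_iA\preceq\varepsilon A\quad\forall i\in[n].
\end{equation}
Such an $X$ represents the constraint $\Sigma(z):=\sum_{i=1}^qz_iB_i\succeq0$, and \eqref{eq:K} keeps its normal close to $\gamma_k$. With $w:=z\otimes\rho(z)$ we have $Bw=\Sigma(z)\rho$. The new block $C$ lets us express complementarity as a nonnegative polynomial loss $w^\top Cw$.

A scalar constraint $b^\top z\ge0$ with witness matrix $Q\succeq0$ is represented by
\begin{equation}\label{eq:Xb}
X[b,Q]:=\begin{bmatrix}1\\b\end{bmatrix}\begin{bmatrix}1\\b\end{bmatrix}^\top\!\otimes Q,
\quad\text{for which}\quad \Sigma(z)=(b^\top z)Q,\quad w^\top Cw=(b^\top z)^2\rho^\top Q\rho .
\end{equation}
A hypothesis is $\theta=(\Theta,X_1,\dots,X_K)\in\mathcal K:=\Omega\times\mathcal K_1\times\dots\times\mathcal K_K$. The initial hypothesis $\theta_1$ has $\Theta=[\,0\ \ \mu I\,]$ and $X_k=X[\bar b_k,\delta^2I]$, where $\bar b_k$ is the coefficient vector of the always valid constraint $\bar b_k^\top z=R-\gamma_k^\top u\ge0$.

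Round $t$ has three steps. The subscript $t$ marks the components of the current hypothesis $\theta_t$.

\smallskip
\textit{Step 1: right-hand sides.} For each $k$, compute the generalized eigenvalue
\begin{equation}\label{eq:level}
\hat h_k:=\min\{\phi^\top\Sigma_{t,k}(s_t,0)\phi:\ \phi^\top A_{t,k}\phi=1\}
\end{equation}
and a minimizer $\phi_k$.

\smallskip
\textit{Step 2: prediction.} Find $(\hat u_t,\hat\lambda)\in\mathcal X\times\Delta$ such that, with $\hat z_t=\col(s_t,\hat u_t)$,
\begin{equation}\label{eq:pred}
\langle\Theta_t\hat z_t+\Gamma^\top\hat\lambda,\,v-\hat u_t\rangle\ge0\quad\forall v\in\mathcal X,\qquad
\langle\hat\lambda-\nu,\,\Gamma\hat u_t-\hat h\rangle\ge0\quad\forall\nu\in\Delta .
\end{equation}
This is the learned game, with the constraints $\Gamma u\le\hat h$ enforced by bounded prices. It is a monotone affine variational inequality on a polytope, so it has a solution even if the learned constraints are inconsistent.

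\smallskip
\textit{Step 3: update.} Consider the linear function of $\theta$
\begin{equation}\label{eq:loss}
\ell_t(\theta):=\langle\Theta\hat z_t,u_t-\hat u_t\rangle+\sum_{k=1}^K\ell_{t,k}(X_k),
\end{equation}
where $w_t=z_t^{\otimes(c+1)}$ and
\[
\ell_{t,k}(X):=\delta^{-1}w_t^\top Cw_t-\delta\Tr(A_{t,k}^{-1}A)-\hat\lambda_k\,\phi_k^\top\Sigma(z_t)\phi_k .
\]
Its gradient is affine in the two unobserved tensors $z_t$ and $w_tw_t^\top=z_t^{\otimes(2c+2)}$. Replace them by the unbiased estimates of Lemma~\ref{lem:unbiased}, computed from $\tilde u_t$, and call the result $\widetilde\nabla_t$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\eta\widetilde\nabla_t$ onto $\mathcal K$.

\smallskip
The first term of $\ell_{t,k}$ penalizes violations of complementarity, and the third penalizes constraints that exclude the true action. The second is the linearization of $-\delta\log\det A$. It forces the learned matrix $A_{t,k}$ to dominate, on average, a multiple of the unknown witness matrices. This is how the method controls multipliers that it never observes.

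\subsection{Probabilistic performance guarantees}

\begin{theorem}[Prediction error bound]\label{thm:main}
Let Assumption~\ref{ass:data} hold, and run the method with an $\varepsilon$-dictionary of size $K$. Then, for every $r\in(0,1]$,
\begin{equation}\label{eq:main}
\mathbf e_T\le(R/r)^{O(c)}\Big(\varepsilon+\frac{K^2}{\varepsilon^2\sqrt T}\Big)+2R^4\,\pi_T(r).
\end{equation}
The method does not use $r$. Each round can be carried out in time polynomial in $K$, $R^c$, $\log(T/\varepsilon)$ and the bit length of the data.
\end{theorem}

\begin{proof}
We assume exact arithmetic here and treat finite precision in Appendix~\ref{app:time}. Fix $r$. We compare the iterates with $\theta^\star=(\Theta^\star,X_1^\star,\dots,X_K^\star)$, where
\[
X_k^\star:=X[\bar b_k,\delta^2I]+m\,r^{-2c}\sum_{j:\,k(j)=k}X[b_j,Q_j].
\]
The dictionary property gives \eqref{eq:K} for $X_k^\star$, so $\theta^\star\in\mathcal K$. Lemma~\ref{lem:witness}(iii) gives $\|\theta^\star-\theta_1\|\le(R/r)^{O(c)}$.

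In parts (i) to (iii) we fix a round and drop the index $t$, except on $\theta_t$ and $\ell_t$. Put $y_k:=\gamma_k^\top u$ and $\omega:=\varepsilon R^2$, so that $\varepsilon\|v\|_1\le\omega$ for all $v\in\mathcal X$. If $z$ is $r$-regular, let $\nu_k:=\sum_{j:\,k(j)=k}\lambda_j$, where $\lambda$ is the true multiplier. Otherwise let $\nu:=0$. In both cases
\begin{equation}\label{eq:nu}
\nu\in\Delta,\qquad \rho^\top A_k^\star\rho\ge\nu_k^2\quad\forall k\in[K].
\end{equation}
Indeed, in the regular case Lemma~\ref{lem:witness}(ii) gives $\lambda_j\le R^3$ and $\rho^\top A_k^\star\rho\ge m\sum_{j:\,k(j)=k}\lambda_j^2\ge\nu_k^2$.

\smallskip
\textit{(i) The current constraints.} By \eqref{eq:K}, the matrix $\Sigma_k(z)-\Sigma_k(s,0)+y_kA_k$ lies between $-\omega A_k$ and $\omega A_k$. With \eqref{eq:level} this gives
\begin{equation}\label{eq:two}
\Sigma_k(z)\succeq(\hat h_k-y_k-\omega)A_k,\qquad \phi_k^\top\Sigma_k(z)\phi_k\le\hat h_k-y_k+\omega .
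\end{equation}
Let $x_k:=(\hat h_k-y_k-\omega)_+$. If $x_k>0$, all eigenvalues of $A_k^{-1/2}\Sigma_k(z)A_k^{-1/2}$ are at least $x_k$. Moreover, $X_k\succeq0$ implies $C_k\succeq B_k^\top A_k^{-1}B_k$, where $B_k$ is the off-diagonal block of $X_k$. So, whether or not $x_k>0$,
\begin{equation}\label{eq:comp}
w^\top C_kw\ge\big\|A_k^{-1/2}\Sigma_k(z)\rho\big\|^2\ge x_k^2\,\rho^\top A_k\rho .
\end{equation}

\smallskip
\textit{(ii) Comparison with the true constraints.} We have $0\le\bar b_k^\top z\le2R$ and $\sigma_j(z)\ge0$. Hence \eqref{eq:Xb} and Lemma~\ref{lem:witness}(i) give
\[
\Sigma_k^\star(z)\succeq0,\qquad w^\top C_k^\star w=\delta^2(\bar b_k^\top z)^2\|\rho\|^2\le4\delta^2R^{2c+2}.
\]
Combining this with \eqref{eq:two}, \eqref{eq:comp} and $\Tr(A_k^{-1}A_k)=D\le R^c$, we obtain
\[
\ell_{t,k}(X_k)-\ell_{t,k}(X_k^\star)\ge\delta^{-1}x_k^2\,\rho^\top A_k\rho+\delta\Tr(A_k^{-1}A_k^\star)+\hat\lambda_k(y_k-\hat h_k-\omega)-5\delta R^{2c+2}.
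\]
Now $A_k^\star\preceq\Tr(A_k^{-1}A_k^\star)A_k$. By the arithmetic--geometric mean inequality and \eqref{eq:nu}, the first two terms on the right add up to at least
\[
2x_k\big(\rho^\top A_k^\star\rho\big)^{1/2}\ge2x_k\nu_k\ge\nu_k(\hat h_k-y_k-\omega).
\]
Summing over $k$, and using $\hat\lambda,\nu\in\Delta$ and $K\delta=\varepsilon$, yields
\begin{equation}\label{eq:levels}
\sum_{k=1}^K\big(\ell_{t,k}(X_k)-\ell_{t,k}(X_k^\star)\big)\ge\langle\hat\lambda-\nu,\Gamma u-\hat h\rangle-2R^4\omega-5\varepsilon R^{2c+2}.
\end{equation}

\smallskip
\textit{(iii) Strong monotonicity.} Since $\Theta^\star\in\Omega$,
\begin{align*}
\mu\|\hat u-u\|^2&\le\langle\Theta^\star\hat z-\Theta^\star z,\hat u-u\rangle\\
&=\langle(\Theta-\Theta^\star)\hat z,u-\hat u\rangle+\langle\Theta\hat z,\hat u-u\rangle+\langle\Theta^\star z,u-\hat u\rangle .
\end{align*}
By the first inequality of \eqref{eq:pred} with $v=u$, the middle term is at most $\langle\hat\lambda,\Gamma(u-\hat u)\rangle$. If $z$ is $r$-regular, then \eqref{eq:kkt} and the dictionary property bound the last term by $-\langle\nu,\Gamma(u-\hat u)\rangle+2R^4\omega$. Otherwise $\nu=0$ and the last term is at most $2R^3$. The second inequality of \eqref{eq:pred} gives
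\[
\langle\hat\lambda-\nu,\Gamma(u-\hat u)\rangle\le\langle\hat\lambda-\nu,\Gamma u-\hat h\rangle .
\]
We insert \eqref{eq:levels} and use $4R^4\omega+5\varepsilon R^{2c+2}\le9\varepsilon R^{2c+4}$ to conclude that
\begin{equation}\label{eq:round}
\mu\|\hat u-u\|^2\le\ell_t(\theta_t)-\ell_t(\theta^\star)+9\varepsilon R^{2c+4}+2R^3\,\mathbf 1[z\text{ is not $r$-regular}].
\end{equation}

\smallskip
\textit{(iv) Summation over rounds.} Let $\E_t$ denote expectation over $\xi_t$, given $s_t$ and the past. By Lemma~\ref{lem:unbiased}, $\E_t\widetilde\nabla_t=\nabla\ell_t$, and both estimated tensors have second moment $R^{O(c)}$. We bound the contribution of each block to $\E_t\|\widetilde\nabla_t\|^2$. The $\Theta$ block contributes $R^{O(c)}$, and the $C$ blocks contribute $K\delta^{-2}R^{O(c)}$. Since $A_{t,k}\succeq\delta^2I$, the $A$ blocks contribute at most $KD\delta^{-2}$, and $\|\phi_k\|^2\le\delta^{-2}$. Hence the $B$ blocks contribute at most $\|\hat\lambda\|^2\delta^{-4}R^{O(c)}$. As $K\le\delta^{-2}$,
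\[
\E_t\|\widetilde\nabla_t\|^2\le R^{O(c)}\delta^{-4}.
\]
In particular every $\theta_t$ is square integrable. As in \cite{Zinkevich}, non-expansiveness of the projection gives
\begin{equation}\label{eq:ogd}
2\eta\langle\widetilde\nabla_t,\theta_t-\theta^\star\rangle\le\|\theta_t-\theta^\star\|^2-\|\theta_{t+1}-\theta^\star\|^2+\eta^2\|\widetilde\nabla_t\|^2 .
\end{equation}
We take expectations, use the linearity of $\ell_t$, and sum:
\[
\frac1T\sum_{t=1}^T\E\big[\ell_t(\theta_t)-\ell_t(\theta^\star)\big]\le\frac{\|\theta_1-\theta^\star\|^2}{2\eta T}+\eta R^{O(c)}\delta^{-4}\le\frac{(R/r)^{O(c)}}{\delta^2\sqrt T}.
\]
Together with \eqref{eq:round}, $\delta=\varepsilon/K$ and $1/\mu\le R$, this proves \eqref{eq:main}.
\end{proof}

\begin{cor}[Known and unknown constraint matrices]\label{cor:rates}
Let Assumption~\ref{ass:data} hold. The following bounds are attained, in each case for all $r\in(0,1]$ at once.
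\begin{enumerate}
\item If $G$ is known, then
\[
\mathbf e_T\le(R/r)^{O(c)}\,T^{-1/6}+2R^4\pi_T(r),
\]
in time polynomial in $R^c$ and $T$.
\item If $G$ is unknown but block diagonal for a known partition of the variables, with at most $n_0$ columns and $c$ rows per block, then
\[
\mathbf e_T\le9^{n_0}(R/r)^{O(c)}\,T^{-1/(4n_0+6)}+2R^4\pi_T(r),
\]
in time polynomial in $2^{n_0}$, $R^c$ and $T$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), use the rows of $G$ as the dictionary, with $\varepsilon=T^{-1/6}$. For (ii), use all points of $\varepsilon\mathbb Z^n$ in the unit ball that are supported on one block. Rounding $g_j$ toward zero shows that they form an $\varepsilon$-dictionary, and $K\le n(3/\varepsilon)^{n_0}$. Take $\varepsilon=T^{-1/(4n_0+6)}$.
\end{proof}

For boxes with sides of length at least $2r$ we have $\pi_T(r)=0$, so the error vanishes on every bounded signal sequence. For bounded i.i.d.\ data that are regular almost surely, $\pi_T(r)$ does not depend on $T$ and tends to $0$ with $r$, so again $\mathbf e_T\to0$. In the i.i.d.\ case, $\mathbf e_T$ is also the expected out-of-sample error of the single learned game $\theta_t$ with $t$ drawn uniformly from $[T]$.

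\begin{rem}[Dynamic games]
In the finite-horizon dynamic games of \cite[Section 5]{MRMG}, the pseudogradient is affine in the initial state and the planned inputs, and each constraint involves one agent at one stage. For constraints of the form \eqref{eq:game}, Example~\ref{ex:c} shows that $c(G)$ depends neither on the horizon nor on the number of agents. It equals $2$ for actuator limits. The signals $s_t=\col(1,x_t)$ may be generated by the closed loop, with no mixing or excitation condition. Corollary~\ref{cor:rates} thus gives a finite-sample guarantee for dynamically correlated data and unknown limits, provided that the states are bounded and exactly observed, and that each planned input sequence is measured as in Assumption~\ref{ass:data}.
\end{rem}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the exponent $c(G)$ is inherent in the prediction problem. In the \emph{noisy $k$-sparse parity problem}, a set $I\subset[l]$ of size $k$ is hidden. Each sample is a uniform $x\in\{0,1\}^l$ together with the bit $\sum_{i\in I}x_i\bmod2$, flipped independently with probability $1/4$. The task is to find $I$ with probability at least $2/3$. The best known running times have the form $l^{\Theta(k)}$ \cite{Valiant}, and the following conjecture is a standard hardness assumption in learning theory \cite{KK}.

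\begin{assum}[Sparse parities]\label{ass:parity}
There is $\tau\in(0,1]$ such that, for every sufficiently large constant $k$, no randomized algorithm solves the noisy $k$-sparse parity problem in time $O(l^{\tau k})$.
\end{assum}

\begin{theorem}[Lower bound for every constraint matrix]\label{thm:lower}
Fix any $G$ with $c=c(G)\ge3$, and let $k=\lceil c/2\rceil-1$. There are constants $r,\epsilon_0,\kappa>0$, depending only on $G$, with the following property. Consider the instances with matrix $G$ that satisfy Assumption~\ref{ass:data} with $R=\kappa p$ and have i.i.d.\ signals, standard Laplace noise and only $r$-regular equilibria. Suppose that a randomized learner attains $\mathbf e_T\le\epsilon_0$ on all of them, for some $T=T(p)$, in total time $O(p^a)$. The learner may know $G$ and the costs. Then the noisy $k$-sparse parity problem can be solved in time $O(l^{2a+3})$.

In particular, under Assumption~\ref{ass:parity}, $a\ge\tau c/4-2$ whenever $c$ exceeds an absolute constant.
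\end{theorem}

On these instances, Corollary~\ref{cor:rates}(i) reaches error $\epsilon_0$ in time $p^{O(c)}$. Under Assumption~\ref{ass:parity}, the optimal exponent is therefore $\Theta(c(G))$ for each such $G$.

\begin{proof}
\textit{(i) An edge direction.} Take a cocircuit $S$ of size $c$, and a vector $d$ in the row space with $\supp(Gd)=S$ and $\|d\|_1=1$. After a sign change of $d$, there are distinct $j_0,\dots,j_k\in S$ with $g_{j_i}^\top d>0$. Let $J$ be a maximal linearly independent set of rows outside $S$. These rows are orthogonal to $d$, so each set $J\cup\{j_i\}$ is independent. It also spans the row space. Otherwise a nonzero $d'$ in the row space would be orthogonal to it, and $\emptyset\ne\supp(Gd')\subseteq S\setminus\{j_i\}$ would contradict minimality.

In the expansion of $d$ in the basis $J\cup\{j_i\}$, the coefficient of $g_{j_i}$ is $\|d\|^2/(g_{j_i}^\top d)>0$. So there is a constant $L$ such that
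\begin{equation}\label{eq:cone}
(2-b)d+L\sum_{j\in J}g_j\in\operatorname{cone}\{g_j:j\in J\cup\{j_i\}\}\qquad\text{for all }b\in\{0,1\},\ 0\le i\le k .
\end{equation}

\smallskip
\textit{(ii) The games.} Let $x$ be uniform on $\{0,1\}^l$, and let $s$ list the multilinear monomials of $x$ of degree at most two. Then $p\le l^2$ for $l\ge2$. Let $F(s,u)=u-2d-L\sum_{j\in J}g_j$, which does not depend on $I$. With $\varsigma:=\sum_{i\in I}x_i\in\{0,\dots,k\}$, define right-hand sides that are linear in $s$ by
\[
h_j^\top s=\begin{cases}
(g_{j_i}^\top d)\big(2(\varsigma-i)^2+(i\bmod2)\big)&\text{if }j=j_i,\\
0&\text{if }j\in J,\\
2&\text{otherwise.}
\end{cases}
\]
Let $b=\varsigma\bmod2$ and $u=bd$. The constraints in $J\cup\{j_\varsigma\}$ are active at $u$, and every other slack is at least $r:=\min_ig_{j_i}^\top d\in(0,1]$. By \eqref{eq:cone}, the conditions \eqref{eq:kkt} hold. So the equilibrium is $bd$, and it is $r$-regular. Take $\mathcal X=[-1,1]^n$. We have $\|s\|\le\sqrt p$ and $q=p+n$, and all other quantities in Assumption~\ref{ass:data} are bounded in terms of $G$. Hence $R=\kappa p$ is admissible for a suitable $\kappa$.

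\smallskip
\textit{(iii) Simulating the measurements.} We use a change of measure of the type in \cite{MW}. Let $f_b(v)=2^{-n}\exp(-\|v-bd\|_1)$ be the density of the measurement when the parity is $b$. Then $f_{1-b}\le3f_b$, so $\bar f_b:=(3f_b-f_{1-b})/2$ is a density. It can be sampled by rejection from $f_b$, with acceptance probability $2/3$. Given a parity sample with noisy bit $b'$, draw $\tilde u$ from $\bar f_{b'}$. Conditionally on $x$, its density is $\frac34\bar f_b+\frac14\bar f_{1-b}=f_b$, as required.

\smallskip
\textit{(iv) Recovering the parity.} Let $\epsilon_0=\|d\|^2/128$. Run the learner on the simulated data and freeze its state before a uniformly random round. By Markov's inequality, with probability at least $3/4$ the frozen predictor has mean squared error at most $\|d\|^2/32$ on a fresh signal. Rounding its output to the nearer of $0$ and $d$ then gives the parity of a uniform $x$ with error probability at most $1/8$.

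Compare the rounded predictions at a uniform $x$ and at $x$ with bit $i$ flipped. They differ with probability at least $3/4$ if $i\in I$, and at most $1/4$ otherwise. So $O(\log l)$ trials per coordinate find $I$ with probability at least $9/10$, and the overall success probability exceeds $2/3$. We have simulated $O(p^a)$ samples and called the predictor $O(l\log l)$ times, which takes time $O(l^{2a+3})$. For large $k$, Assumption~\ref{ass:parity} forces $2a+3>\tau k\ge\tau(c/2-1)$, which gives the last claim.
\end{proof}

\section{Conclusion}

For strongly monotone linear-quadratic games with regular equilibria, costs and signal-dependent right-hand sides can be learned together by convex optimization. This remains true for dependent signals, for action noise with known moments, and for unknown constraint matrices with small diagonal blocks. Under the sparse parity conjecture, the largest cocircuit of the constraint matrix determines the exponent of the running time up to a constant factor.

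Our results do not cover data with a large fraction of degenerate equilibria, noisy signals, or unknown constraint normals that depend on the signal or involve many variables. We also make no claim that the rates in $T$ are optimal. These questions remain open.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:np}}\label{app:np}
Write $s=\col(1,x)$ with $x\in\R^l$. The equilibrium is $\min\{-Ws/M,\,Hs\}$, the minimum of two arbitrary affine functions of $x$. Given a \textsc{Partition} instance $\kappa_1,\dots,\kappa_l>0$, prescribe $u=0$ at $x=0$ and at $x=\pm\mathbf 1$, and $u=-\kappa_i$ at the signed unit vectors $x=\pm e_i$. If numbers $v_i=\pm\kappa_i$ sum to zero, then $\min\{v^\top x,-v^\top x\}$ fits the data.

Conversely, suppose that two affine functions fit. One of them vanishes at $0$, and we write it as $v^\top x$. It is nonnegative at $\pm\mathbf 1$, so $\sum_iv_i=0$. Both functions are nonnegative at $0$, so neither equals $-\kappa_i$ at both points $\pm e_i$. Hence each does so at one of them, and $v_i=\pm\kappa_i$. \qed

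\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
For a cocircuit $S$ and $j\in S$, define
\[
P_{S,j}(z):=-\big(d_{S,j}^\top\Theta^\star z\big)\prod_{i\in S\setminus\{j\}}\sigma_i(z).
\]
This is a product of $|S|\le c$ linear forms. Padding it with the first coordinate of $z$, which equals $1$, we can write $P_{S,j}(z)=a_{S,j}^\top\rho(z)$, where $a_{S,j}$ is the Kronecker product of the $c$ coefficient vectors. Let $Q_j:=\sum_{S\ni j}a_{S,j}a_{S,j}^\top$, so that $\rho^\top Q_j\rho=\sum_{S\ni j}P_{S,j}(z)^2$.

(i) By \eqref{eq:kkt}, $-d_{S,j}^\top\Theta^\star z=\sum_{i\in S}\lambda_i\,g_i^\top d_{S,j}$. Each term of this sum vanishes after multiplication by $\prod_{i\in S}\sigma_i(z)$. Hence $\sigma_j(z)P_{S,j}(z)=0$.

(ii) We may assume $\lambda_j>0$. Extend the independent rows $\{i:\sigma_i(z)<r\}$ to a set $\mathcal B$ of rows that forms a basis of the row space. Then $j\in\supp\lambda\subseteq\mathcal B$. Let $d$ be the vector in the row space with $g_j^\top d=1$ and $g_i^\top d=0$ for $i\in\mathcal B\setminus\{j\}$, and let $S=\supp(Gd)$. Any $d'$ in the row space with $\supp(Gd')\subseteq S$ is orthogonal to the rows in $\mathcal B\setminus\{j\}$, so it is a multiple of $d$. Thus $S$ is a cocircuit and $d=d_{S,j}$. By \eqref{eq:kkt}, $-d^\top\Theta^\star z=\lambda_j$, which gives the bound on $\lambda_j$. All $i\in S\setminus\{j\}$ lie outside $\mathcal B$ and have $\sigma_i(z)\ge r$. Therefore $P_{S,j}(z)\ge r^c\lambda_j$.

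(iii) At most $m^{c-1}$ sets of size at most $c$ contain $j$, and $\|a_{S,j}\|\le R^2\cdot R^{c-1}$. Hence $\Tr Q_j\le R^{c-1}R^{2c+2}$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Let $(\theta,\lambda)$ satisfy \eqref{eq:lift} at $z=\col(s,u)$, and let $\rho=\rho(z)$. Then $u\in\mathcal U_\theta(s)$. For any $v\in\mathcal U_\theta(s)$,
\[
0\le\rho^\top\Sigma_j(s,v)\rho=\rho^\top\big(\Sigma_j(s,v)-\Sigma_j(s,u)\big)\rho=-g_j^\top(v-u)\,\rho^\top A_j\rho .
\]
If $\lambda_j>0$, then $\rho^\top A_j\rho>0$, and so $g_j^\top(v-u)\le0$. Hence $\langle\Theta z,v-u\rangle=-\sum_j\lambda_jg_j^\top(v-u)\ge0$. Thus $u$ is an equilibrium of the game $\theta$, and it is unique because $\Theta\in\Omega$.

For the second claim, take $\Theta=\Theta^\star$, $A_j=\kappa Q_j$ and $B_{j,i}=\kappa(h_j)_iQ_j$ with $\kappa>0$, together with the true multipliers. Then $\Sigma_j(z)=\kappa\sigma_j(z)Q_j$. By \eqref{eq:kkt} and Lemma~\ref{lem:witness}(i), all conditions in \eqref{eq:lift} hold at each sample, except possibly $\lambda_j\le\kappa\rho^\top Q_j\rho$. By Lemma~\ref{lem:witness}(ii), $\rho^\top Q_j\rho>0$ whenever $\lambda_j>0$. There are finitely many samples, so a large $\kappa$ works. \qed

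\subsection{Auxiliary lemma}
\begin{lem}[Unbiased tensor powers]\label{lem:unbiased}
Let Assumption~\ref{ass:data} hold. For each $k\le2c+2$, one can compute from $(s_t,\tilde u_t)$, in $R^{O(c)}$ arithmetic operations, a tensor $Z_k$ with $\E_tZ_k=z_t^{\otimes k}$ and $\E_t\|Z_k\|^2\le R^{O(c)}$.
\end{lem}

\begin{proof}
We use the Appell polynomials of the noise. Let $\tilde z=\col(s_t,\tilde u_t)$ and $\mathsf m_i=\E\,\col(0,\xi_t)^{\otimes i}$, and let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Define $Z_0=1$ and
\[
Z_k:=\tilde z^{\otimes k}-\sum_{i=1}^k\binom ki\mathrm{Sym}(Z_{k-i}\otimes\mathsf m_i).
\]
The binomial formula gives $\E_t\tilde z^{\otimes k}=\sum_{i=0}^k\binom ki\mathrm{Sym}(z_t^{\otimes(k-i)}\otimes\mathsf m_i)$, so $\E_tZ_k=z_t^{\otimes k}$ by induction. Put $L=2c+2\le4R$. We have $\|\mathsf m_i\|\le R^i$ and $(\E_t\|\tilde z\|^{2k})^{1/2}\le(2R)^k$. By a second induction, for $1\le k\le L$,
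\[
(\E_t\|Z_k\|^2)^{1/2}\le(2R)^k+\sum_{i=1}^k(LR)^i(4LR)^{k-i}\le\big(\tfrac12+\tfrac13\big)(4LR)^k\le(4LR)^k .
\]
Each tensor has at most $q^L$ entries, and symmetrization averages at most $L!$ terms per entry. Both numbers are $R^{O(c)}$.
\end{proof}

\subsection{Running time in Theorem~\ref{thm:main}}\label{app:time}
Step 1 consists of $K$ generalized eigenvalue problems of order $D\le R^c$. Step 2 is a monotone affine variational inequality on a polytope, and hence a convex quadratic program. Step 3 projects onto $K+1$ spectrahedra of size $R^{O(c)}$. Within the linear spaces defined by the symmetry constraints, these sets have the explicit interior points $[\,0\ \ 2\mu I\,]$ and $2X[\bar b_k,\delta^2I]+\operatorname{diag}(0,I)$, with inner radii inverse polynomial in $R^c/\delta$. The ellipsoid method \cite{GLS} therefore returns a feasible point within distance $\zeta$ of the projection, in time polynomial in the problem size and $\log(1/\zeta)$.

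Accuracy $\zeta=T^{-2}$ suffices. Errors of size $\zeta$ in \eqref{eq:level} and \eqref{eq:pred} add $O(R^4\zeta)$ to the right side of \eqref{eq:round}. The expected length of each update is at most $R^{O(c)}/\sqrt T$, so the iterates and the exact projections stay within expected distance $(R/r)^{O(c)}\sqrt T$ of $\theta^\star$. An inexact projection thus adds at most $(R/r)^{O(c)}\zeta\sqrt T$ to the expected right side of \eqref{eq:ogd}. After division by $2\eta$ this is at most $(R/r)^{O(c)}\delta^{-2}/T$. Both errors are absorbed in \eqref{eq:main}. \qed

\end{document}
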